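# A PATHWISE PROOF OF THE CONVERGENCE OF STOCHASTIC APPROXIMATION UNDER MARKOV NOISE

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Kats /1/ on the convergence with probability 1 of the continuous Robbins–Monro procedure, when the measurements contain white noise and a Markov jump perturbation that may be destabilizing in some states. The assumptions are those of /1/. The unperturbed system has a Liapunov function with quadratic bounds, the perturbations grow at most linearly, the gain is monotone with divergent integral and integrable square, and the unfavourable states are entered slowly enough and left quickly enough. We take the logarithm of the Liapunov function of the unperturbed system. Both noises then become additive terms with finite limits, and the rest of the argument concerns a single trajectory. The only probabilistic limit theorem used is the convergence of a martingale with bounded second moments. The admissible switching rates are given by one inequality, which does not involve the gain and is exact for a scalar linear system with two states. The same lemma yields, under its original assumptions, the second theorem of /1/, on noise generated by a stable linear system.

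The proof in /1/ constructs a Liapunov function depending on time and on the state of the noise, estimates the generator of the joint process on it, and then refers to the convergence theory for Markov processes in /2/. The simplest alternative known to us keeps such a corrected function and ends with the almost supermartingale theorem /3/. For this method in discrete time see /4/ and, with Markov noise, /5/. The proof below needs neither a corrected function nor a theorem of that kind. Its devices are individually familiar. Logarithms are classical in the study of almost sure stability of an equilibrium /6,7/. Pathwise arguments with convergent noise sums go back at least to /8/, and last exit times are used, for instance, in /9/. Our treatment of the switching is an elementary instance of the Poisson equation method /10/, and is the additive counterpart of the correction in /1/. What is offered here is their combination, in which boundedness of the trajectory does not have to be established first.

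**1. Statement of the problem.** The zero of $f:R^n\to R^n$, placed at the origin, is sought by the procedure

$$dx=a(t)\,[(f(x)+g(t,x,\eta))\,dt+\sigma(t,x)\,d\xi],\qquad x(0)=x_0,\quad \eta(0)=\eta_0 \tag{1.1}$$

Any other initial instant is reduced to $0$ by a shift of time. Here $\xi$ is a standard Wiener process and $\eta$ is a purely discontinuous Markov process with compact state set $Y$. Thus the realizations of $\eta$ are right-continuous step functions with finitely many jumps on bounded intervals. The rate of jumps from $\alpha$ into a set $H$ not containing $\alpha$ is $q(\alpha,H)$. As in /1/, the equations considered are taken to have continuous solutions defined for all $t\ge0$. We ask when $x(t)\to0$ with probability 1.

A prime denotes transposition, $v_x$ and $v_{xx}$ are the gradient and Hessian of $v$, and $\mathrm E$ is the mean. A function of $t$ is called *convergent* if it has a finite limit as $t\to\infty$ with probability 1. Besides Itô's formula we use two standard facts /11,12/. In each, the integral is a martingale whose second moment is bounded by the stated mean, and this is why it converges.

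(A) If $h$ is progressively measurable and $\mathrm E\int_0^\infty\|h\|^2dt<\infty$, then $\int_0^t h'\,d\xi$ is convergent.

(B) The number $N(t)$ of jumps of $\eta$ from a set $H_1$ into a disjoint set $H_2$ has intensity $\lambda=1_{H_1}(\eta)\,q(\eta,H_2)$. For a bounded nonrandom Borel function $h$ we have $\mathrm E\int_0^\infty h^2dN=\mathrm E\int_0^\infty h^2\lambda\,dt$. If this mean is finite, then $\int_0^t h\,(dN-\lambda\,ds)$ is convergent.

**2. Convergence of the procedure under purely discontinuous Markov perturbations.** The conditions of /1/ are as follows.

1°. The first and second partial derivatives of $f$ are bounded.

2°. The system $\dot x=f(x)$ is globally exponentially stable, with a Liapunov function $v\in C^2$ such that, for positive constants $c_1,\dots,c_5$,

$$c_1\|x\|^2\le v\le c_2\|x\|^2,\qquad \|v_x\|\le c_4\|x\|,\qquad \|v_{xx}\|\le c_5 \tag{2.1}$$

$$v_x'f\le-c_3\|x\|^2 \tag{2.2}$$

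3°. We have $\|g(t,x,\eta)\|\le\varphi(\eta)\|x\|$ with $\varphi\le M$. For some $\gamma>0$ the set $S=\{\eta:\ c_4\varphi(\eta)\le c_3-\gamma\}$ is nonempty. We put $V=Y\setminus S$.

4°. We have $\|\sigma\sigma'\|\le K(1+\|x\|^2)$.

5°. The gain $a(t)$ is nonnegative, differentiable and monotone, and

$$\int_0^\infty a\,dt=\infty,\qquad \int_0^\infty a^2dt<\infty \tag{2.3}$$

In particular, $a$ is nonincreasing and tends to zero. Set $b_1=\gamma/c_2$ and $b_2=\max(c_4M-c_3,\,0)/c_1$.

**Theorem 2.1.** *Let conditions 1°–5° hold, and let $q_1,q_2$ be any positive numbers with $b_2q_1<b_1q_2$. If*

$$q(\alpha,V)\le q_1\quad(\alpha\in S),\qquad q(\beta,S)\ge q_2\quad(\beta\in V) \tag{2.4}$$

*then the solution of (1.1) tends to zero with probability 1 for all initial conditions.*

Such numbers always exist, since $b_1>0$. The statement therefore contains Theorem 2.1 of /1/, which asserts the existence of one suitable pair. We begin with a lemma that involves no Markov property.

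**Lemma.** *Let $v\in C^2$ satisfy (2.1), let $a\ge0$ satisfy (2.3), and let $x(t)$, $t\ge0$, be an Itô process with $dx=F\,dt+aG\,d\xi$. Suppose that, for constants $C,\delta>0$,*

$$\|G\|\le C(1+\|x\|),\qquad v_x'F\le(\rho(t)-\delta a(t))\,v \tag{2.5}$$

*where $\rho$ is a random function for which $\int_0^t\rho\,ds$ is convergent. Then $x(t)\to0$ with probability 1.*

*Proof.* Fix $\varepsilon>0$ and take a function $u\in C^2(R^n)$ equal to $\ln v$ wherever $v\ge\varepsilon$. On that set $u_x=v_x/v$ and $u_{xx}=v_{xx}/v-v_xv_x'/v^2$, and its complement is bounded. Hence, by (2.1), the functions $(1+\|x\|)\|u_x\|$ and $(1+\|x\|)^2\|u_{xx}\|$ are bounded on $R^n$. In Itô's formula

$$du=u_x'F\,dt+\tfrac12a^2\operatorname{Tr}(u_{xx}GG')\,dt+a\,u_x'G\,d\xi$$

the factors $\operatorname{Tr}(u_{xx}GG')$ and $u_x'G$ are therefore bounded by nonrandom constants. By (2.3) and (A), the integrals of the last two terms are convergent. Adding $\int_0^t\rho\,ds$ to their sum gives a convergent function $R(t)$.

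Write $v(t)$ for $v(x(t))$. By (2.5), for almost every trajectory and simultaneously for all intervals $[s,t]$ on which $v\ge\varepsilon$,

$$\ln v(t)\le\ln v(s)+R(t)-R(s)-\delta\int_s^t a(\tau)\,d\tau \tag{2.6}$$

Fix such a trajectory, along which $R$ converges. It cannot stay in $\{v\ge\varepsilon\}$ from some instant $s$ onward, since the right side of (2.6) would tend to $-\infty$. Consequently the last instant $s(t)\le t$ at which $v\le\varepsilon$ exists for large $t$, and $s(t)\to\infty$.

If $v(t)>\varepsilon$, then $v(s(t))=\varepsilon$ and (2.6) applies on $[s(t),t]$. So for all large $t$

$$\ln v(t)\le\ln\varepsilon+|R(t)-R(s(t))|$$

The last term tends to zero, whence $\limsup v(t)\le\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ and using (2.1) proves the lemma.

*Proof of Theorem 2.1.* Introduce the signed switching rate

$$r(\eta)=q(\eta,V)\quad(\eta\in S),\qquad r(\eta)=-q(\eta,S)\quad(\eta\in V)$$

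Choose $\mu$ with $b_2/q_2<\mu<b_1/q_1$, and put $\delta=\min(b_1-\mu q_1,\ \mu q_2-b_2)>0$. By 2° and 3°, the quantity $v_x'(f+g)$ is at most $-b_1v$ on $S$ and at most $b_2v$ on $V$. In both cases (2.4) gives

$$v_x'(f+g)\le-(\mu r(\eta)+\delta)\,v$$

Together with 4°, this is (2.5) for $F=a(f+g)$, $G=\sigma$ and $\rho=-\mu\,a\,r(\eta)$. It remains to show that

$$\int_0^t a\,r(\eta)\,ds\quad\text{is convergent} \tag{2.7}$$

Let $N_+$ count the jumps from $S$ to $V$, and $N_-$ those from $V$ to $S$. Their intensities are the positive and negative parts $r_\pm$ of $r(\eta)$. Thus

$$\int_0^t a\,r\,ds=\int_0^t a\,(dN_+-dN_-)-\int_0^t a\,(dN_+-r_+ds)+\int_0^t a\,(dN_--r_-ds)$$

Jumps of the two kinds alternate, and $a$ decreases to zero. The first term on the right is therefore a partial sum of a finite or infinite alternating series, and it converges by Leibniz's test. For the same reasons $\int_0^\infty a^2dN_-\le a^2(0)+\int_0^\infty a^2dN_+$, while

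$$\mathrm E\int_0^\infty a^2dN_+=\mathrm E\int_0^\infty a^2r_+\,dt\le q_1\int_0^\infty a^2dt<\infty$$

Hence the other two terms are convergent by (B). This proves (2.7) and the theorem.

**Note 2.1.** The thresholds obtained in the proof in /1/ involve $a(0)$, whereas ours restrict only the ratio $q_1/q_2$ and do not depend on the gain. Once the solution exists, the proof uses neither condition 1° nor the differentiability of $a$. It also makes no use of independence of $\eta$ and $\xi$, or of the Markov property of the pair $(x,\eta)$.

**Note 2.2.** The inequality $b_2q_1<b_1q_2$ cannot be relaxed in general. Let $n=1$ and $v=x^2/2$, and let $\eta$ have two states with positive transition rates $q_{12},q_{21}$. Put $\lambda(\eta)=\varphi(\eta)-c_3$ and suppose that $\lambda_1=\lambda(\eta_1)<0<\lambda_2=\lambda(\eta_2)$. We may take $b_1=-2\lambda_1$, $b_2=2\lambda_2$, $q_1=q_{12}$ and $q_2=q_{21}$. The inequality then becomes

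$$\bar\lambda=\frac{\lambda_1q_{21}+\lambda_2q_{12}}{q_{12}+q_{21}}<0$$

This is criterion (2.17) of /1/, which is derived there by a separate argument. Conversely, $\lambda(\eta)=\bar\lambda-\kappa r(\eta)$ with $\kappa=(\lambda_2-\lambda_1)/(q_{12}+q_{21})$. For the linear procedure $\dot x=a\lambda(\eta)x$ with $x_0\ne0$ we therefore have

$$\ln|x(t)/x_0|=\bar\lambda\int_0^t a\,ds-\kappa\int_0^t a\,r(\eta)\,ds$$

The proof of (2.7) did not use the inequality between $q_1$ and $q_2$. So if $\bar\lambda\ge0$, then with probability 1 the solution does not tend to zero. For constant gain, the necessity of this condition is attributed in /1/ to /13/.

**3. Convergence of the procedure under continuous Markov noise.** Now let the perturbation be the output of a linear system:

$$dx=a(t)\,[(f(x)+A\eta)\,dt+\sigma_1(t,x)\,d\xi_1],\qquad d\eta=B\eta\,dt+\sigma_2(t,x)\,d\xi_2 \tag{3.1}$$

Here $A,B$ are constant matrices and $\xi_1,\xi_2$ are independent standard Wiener processes. The next statement is Theorem 3.1 of /1/. We retain the change of variables used there, which is credited to /14/, and replace the appeal to /2/ by the lemma.

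**Theorem 3.1.** *Let $f$ satisfy 1° and 2°, let $\sigma_1,\sigma_2$ satisfy 4°, and let all eigenvalues of $B$ have negative real parts. Let $a>0$ be differentiable and satisfy (2.3), with $\dot a/a^2$ bounded. Then in (3.1) $x(t)\to0$ with probability 1 for all initial conditions.*

*Proof.* Since $\dot a$ is integrable, $a$ is bounded. Put $D=AB^{-1}$, $z=a\eta$, $y=x-Dz$ and $X=(y,z)$. Then

$$dy=[a\,f(y+Dz)-(\dot a/a)Dz]\,dt+a\,(\sigma_1d\xi_1-D\sigma_2d\xi_2)$$

$$dz=[Bz+(\dot a/a)z]\,dt+a\,\sigma_2d\xi_2$$

This has the form $dX=F\,dt+aG\,d\xi$ with $\|G\|\le C(1+\|X\|)$. Let $P$ be the positive definite solution of $B'P+PB=-I$. The function $U(X)=v(y)+z'Pz$ satisfies estimates of the form (2.1).

Since $f$ is Lipschitz and $|\dot a/a|$ is at most a constant multiple of $a$, the vector $F$ differs from $(af(y),Bz)$ by at most a constant multiple of $a\|z\|$. Hence, for some constant $C_1$,

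$$U_X'F\le-c_3a\|y\|^2-\|z\|^2+C_1a\|X\|\,\|z\|\le-c_3a\|y\|^2-\tfrac12\|z\|^2+\tfrac12C_1^2a^2\|X\|^2$$

As $a$ is bounded, the right side is at most $(C_2a^2-\delta a)U$ for suitable $C_2,\delta>0$. The lemma with $\rho=C_2a^2$ gives $X\to0$, and so $x=y+Dz\to0$ with probability 1.

**Note 3.1.** The discrete procedure and the extension to Poisson noise, which /1/ discusses without separate theorems, are not treated here.
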